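# The exponent 2/3 in Bretagnolle's inequality for U-statistics of order 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using a partition of the line, Bretagnolle bounded the tail of a canonical U-statistic by $\exp(-c\sqrt x)$ and showed that the exponent $1/2$ cannot be raised. We prove that it rises to $2/3$ once a single event of small probability is discarded, the same for all kernels attached to the partition. We construct an example in which no event does better. For the maximum of finitely many such U-statistics on a common partition, we find the worst-case moments up to universal constants, and the exact leading constant of the mean in two asymptotic regimes.

**Résumé.** Pour une partition fixée et hors d'un événement exceptionnel indépendant du noyau, l'exposant $1/2$ de l'inégalité de Bretagnolle devient $2/3$. Un exemple montre que ce nouvel exposant est optimal.

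**AMS Subject Classification.** 60E15, 60F10, 62G07.

## 1. Introduction and main result

Let $\xi_1,\dots,\xi_n$, $n\ge2$, be independent with law $F$ on $\mathbb R$. A *kernel* is a bounded symmetric Borel function $f$ on $\mathbb R^2$. Its canonical U-statistic is
$$U(f)=\sum_{i\ne j}\pi_2f(\xi_i,\xi_j),\qquad \pi_2f(x,y)=\iint f\,d(\delta_x-F)\,d(\delta_y-F).$$
For a finite or countable Borel partition $D=(I_\lambda)$, put
$$a_{\lambda\mu}=\sup_{I_\lambda\times I_\mu}f^2,\qquad v_D(F)=\sum_\lambda F(I_\lambda)^2,\qquad \|f\|_D^2=\inf\sum_\tau\sup_\lambda a_{\lambda,\tau(\lambda)}.$$
The infimum is over countable sets of permutations $\tau$ whose graphs cover $D\times D$. For $m\ge1$, we call $(n,F,D)$ an *$m$-model* if $n^2v_D(F)\le m^2$. The letter $C$ denotes universal constants.

Bretagnolle [2] proved that, in every $m$-model and for $\|f\|_D\le1$,
$$P(|U(f)|\ge x)\le\exp\big(6-2\sqrt{x/(Cm)}\big).\tag{B}$$
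A cell receiving a Poisson number of observations shows that the square root is optimal up to a logarithm.

Inequality (B) was designed for model selection, where many kernels are controlled at once. An overcrowded cell is then one accident shared by all of them, which a union bound counts once per kernel. We ask how far (B) can be improved when it is counted only once.

Our upper bounds hold for the smaller norm
$$|f|_D^2=\sup\Big\{\sum_{\lambda,\mu}a_{\lambda\mu}y_\lambda y_\mu:\ y\ge0,\ \sum_\lambda y_\lambda^2\le1\Big\}.$$
It satisfies $\|f\|_\infty^2\le|f|_D^2\le\sup_\lambda\sum_\mu a_{\lambda\mu}\le\|f\|_D^2$. Let
$$\mathcal M_q(m,\Lambda)=\sup\Big\|\max_{f\in\mathcal F}|U(f)|\Big\|_{L^q},$$
the supremum being over all $m$-models and all families $\mathcal F$ of at most $e^\Lambda$ kernels with $|f|_D\le1$. Finally set
$$k(t)=\frac t{\log(e+t/m^2)},\qquad r(t)=\frac t{\log(e+t/m)},\qquad \Theta(q)=m(\Lambda+q)+k(\Lambda)^{3/2}+r(q)^2.$$

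**Theorem 1.** *For all $m\ge1$, $\Lambda\ge0$ and $q\ge1$,*
$$C^{-1}\Theta(q)\le\mathcal M_q(m,\Lambda)\le C\,\Theta(q).\tag{1}$$
*Moreover*
$$\mathcal M_1(m,\Lambda)\sim\begin{cases}2m\Lambda&\text{if }\Lambda\to\infty\text{ and }\Lambda/m^2\to0,\\[2pt] \big(\Lambda/\log(\Lambda/m^2)\big)^{3/2}&\text{if }\Lambda/m^2\to\infty.\end{cases}\tag{2}$$
*Both assertions remain true if $\mathcal M_q$ is defined with $\|f\|_D$ in place of $|f|_D$.*

For the tail version, let $N_\lambda$ be the number of observations in $I_\lambda$, let $\eta_\lambda=nF(I_\lambda)$, and let $K=\sum_\lambda N_\lambda(N_\lambda-1)$ be the number of collisions. For $A\ge6$ define
$$\Omega_A=\Big\{K\le m^2+Am^{3/2},\quad\sum_\lambda\eta_\lambda N_\lambda\le Am^2\Big\}.$$
Both variables have mean at most $m^2$, and $\operatorname{Var}K\le2\sum\eta_\lambda^2+4\sum\eta_\lambda^3\le6m^3$. Hence $P(\Omega_A)\ge1-2/A$.

**Theorem 2.** *For $A\ge6$ and $0<\varepsilon<1$ there is $R>1$ with the following property. Let $m\ge1$, let $x$ lie in one of the two ranges below, and put*
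$$\mathcal I(x)=\frac x{2m}\quad(Rm\le x\le m^3/R),\qquad\mathcal I(x)=\frac23\,x^{2/3}\log\frac x{m^3}\quad(x\ge Rm^3).$$

*(i) In every $m$-model, every kernel with $|f|_D\le1$ satisfies*
$$P(|U(f)|\ge x,\ \Omega_A)\le e^{-(1-\varepsilon)\mathcal I(x)}.$$

*(ii) There is an $m$-model, depending on $x$, such that for every event $\Omega$ with $P(\Omega)\ge1/2$, some kernel with $\|f\|_D\le1$ satisfies*
$$P(U(f)\ge x,\ \Omega)\ge e^{-(1+\varepsilon)\mathcal I(x)}.$$

Call a countable class of kernels with $|f|_D\le1$ *$\alpha$-regular* if, for every $0<\varepsilon\le1$, it is covered by at most $\exp(\varepsilon^{-\alpha})$ balls of radius $\varepsilon$ for $|\cdot|_D$.

**Corollary 1.** *If $0<\alpha\le2/3$, every $\alpha$-regular class in an $m$-model satisfies $\mathbb E\sup_f|U(f)|\le Cm$. If $\alpha>2/3$, these expectations are unbounded over $1$-models and $\alpha$-regular classes.*

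The Discussion justifies three remarks.

*Remark 1.* Theorem 1 fails if each kernel may use its own partition.

*Remark 2.* The norm $|f|_D$ cannot be replaced by an essentially smaller function of the matrix $(a_{\lambda\mu})$.

*Remark 3.* The second condition in $\Omega_A$ cannot be dropped.

**Main application.** Let $\Phi$ have orthonormal integer translates and satisfy hypothesis (H) of [2]: $|\Phi|\le\omega_s$ on $[s,s+1)$, with $\omega=\sum_{s\in\mathbb Z}\omega_s<\infty$. Fix a level $\ell$ and put $e_s(x)=2^{\ell/2}\Phi(2^\ell x+s)$. For a nonzero closed subspace $V$ of the closed span of the $e_s$, let $(\Pi_{ss'})$ be the matrix of the orthogonal projection onto $V$. Define
$$h_V(x,y)=\sum_{s,s'}\Pi_{ss'}e_s(x)e_{s'}(y),\qquad\gamma_V=\sup_s\Pi_{ss},\qquad Z_V=\frac{U(h_V)}{\sqrt{n(n-1)2^\ell\gamma_V}}.$$
Thus $Z_V$ is the normalised second-order part of the unbiased estimator of the squared norm of the projection of the density on $V$. When $V$ is the whole level, it is the variable $Z_{\ell,n}$ of [2].

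**Theorem 3.** *Suppose that $F$ has a density $p\in L^2$ and that $m=n2^{-\ell/2}\|p\|_2\ge1$. For any family of at most $e^\Lambda$ such subspaces and any $q\ge1$,*
$$\big\|\max_V|Z_V|\big\|_{L^q}\le C\omega^2\|p\|_2\,\Theta(q)/m.$$
*In particular, $\mathbb E\max_V|Z_V|\le C\omega^2\|p\|_2(1+\Lambda)$ when $2^\ell\Lambda\le n^2\|p\|_2^2$. For the Haar scaling function and the uniform density, this range of resolutions cannot be enlarged by an unbounded factor.*

## 2. Discussion

### a) About earlier inequalities

For $|f|_D\le1$, the four parameters in the inequality of Giné, Latała and Zinn [6] are at most of orders $1,\sqrt m,m,m$. That inequality therefore gives $\|U(f)\|_{L^q}\le C(mq+q^2)$, which contains (B) up to constants. Logarithmic gains for a single statistic are known in related settings [1, 4, 9]. The case $\Lambda=0$ of (1) is of that kind, and our contribution is the dependence on $\Lambda$.

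A union bound applied to the optimal case $\Lambda=0$ gives $m\Lambda+r(\Lambda)^2$ for $\Lambda\ge1$. This is linear only up to $\Lambda\asymp m$, whereas (1) is linear up to $\Lambda\asymp m^2$. For $m=1$ it gives $(\Lambda/\log\Lambda)^2$ instead of $(\Lambda/\log\Lambda)^{3/2}$.

The closest maximal inequality known to us is Theorem 3.1 of Minsker and Wei [10], applied to diagonal matrices. It has a term $\Lambda^{3/2}$, without the logarithm, multiplied by a largest empirical row norm. That norm is of order $\sqrt m$ for the kernel in b2) below. The separation of collisions from singly occupied cells already appears in [2, (a4)], and it suggested the present question.

When $\Lambda\asymp m^2$ we obtain the order of $\mathcal M_1$ but not its leading constant.

### b) Three extremal cases

These examples prove all the lower bounds. Let $D$ consist of the intervals $[\lambda,\lambda+1)$, $\lambda\in\mathbb Z$. If $J$ is a union of $d$ cells, then
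$$|f|\le d^{-1/2}\mathbf 1_{J\times J}\quad\Longrightarrow\quad\|f\|_D\le1.\tag{3}$$
Indeed, the $d$ cyclic shifts of the cells of $J$ cover $J\times J$ and each costs at most $1/d$. Any other pair of cells lies on the graph of a permutation sending $J$ into its complement, which costs nothing. All the kernels below satisfy (3).

We use two asymptotic regimes for $(m,t)$, each with its own function $\beta$:
$$\text{(G)}\quad t\to\infty,\ t/m^2\to0,\ \beta(t)=2mt;\qquad\qquad\text{(P)}\quad t/m^2\to\infty,\ \beta(t)=k(t)^{3/2}.$$

**b1) Signs.** Let $F$ be uniform on $[0,d)$, with $d=\lceil n^2/m^2\rceil$. Let $\phi_1,\dots,\phi_L$ be the first $L=\lfloor e^t\rfloor$ Rademacher functions of this interval, extended by zero. For $f_l=d^{-1/2}\phi_l\otimes\phi_l$,
$$U(f_l)=d^{-1/2}\Big(\big(\textstyle\sum_i\phi_l(\xi_i)\big)^2-n\Big).$$
As $n\to\infty$ these variables converge jointly in law to $m(g_l^2-1)$, with independent standard normal $g_l$. Fatou's lemma gives $\mathcal M_q(m,t)\ge m(t+q)/C$. Also $\max_l g_l^2/(2t)\to1$ in probability as $t\to\infty$.

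**b2) One cell.** This is the example of [2]. Give $I_0$ mass $m/(2n)$ and spread the remaining mass over enough cells to obtain an $m$-model. For $f=\mathbf 1_{I_0\times I_0}$, the variable $U(f)$ converges in law to $(Y-m/2)^2-Y$, where $Y$ is Poisson with mean $m/2$.

If $q/m$ exceeds a universal constant, then $j=\lceil r(q)\rceil\ge4m$. On $\{Y=j\}$ the limit is at least $j^2/2$, and
$$P(Y=j)\ge e^{-m/2}\big(m/(2j)\big)^j\ge e^{-Cq}.$$
Hence $\mathcal M_q(m,0)\ge r(q)^2/C$. If $q/m$ is bounded, then $r(q)^2\le Cmq$ and b1) suffices.

**b3) All possible supports.** In regime (P), put $\rho=t/m^2$, $n=\lfloor k(t)\rfloor$ and $d=\lceil n^2/m^2\rceil$. Then $n\to\infty$ and $n/d\le m^2/n\to0$. Let $F$ be uniform on $[0,d)$ and take all the kernels
$$f_J=n^{-1/2}\mathbf 1_{J\times J},\qquad J\text{ a union of $n$ cells of }[0,d).$$
For large $\rho$ we have $ed/n\le2e\rho/\log(e+\rho)\le\rho$. The number of kernels is therefore at most $(ed/n)^n\le e^t$. Whatever the sample, some $J$ contains it, and for that $J$
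$$U(f_J)=\sqrt n\,(n-1)(1-n/d)^2\sim k(t)^{3/2}.\tag{4}$$
So $\mathcal M_1(m,t)\ge k(t)^{3/2}/C$ for large $\rho$. For bounded $\rho$, we have $k(t)^{3/2}\le Cmt$ and b1) again suffices.

The lower bound in (1) is proved. Examples b1), with $n$ large enough, and b3) also give the following statement.

> **(L)** In either regime there are $m$-models and families of at most $e^t$ kernels with $\|f\|_D\le1$ such that $\max_fU(f)\ge(1-o(1))\beta(t)$ with probability tending to one.

### c) About the remarks

*Proof of Remark 1.* Take $m=1$, a continuous law, and $L$ disjoint intervals of mass $1/(2n)$. Apply b2) to each interval, with its own partition. The limiting Poisson variables are independent, so the limiting maximum is of order $(\log L/\log\log L)^2$.

*Proof of Remark 2.* Given a finite symmetric nonnegative matrix $(a_{\lambda\mu})$, let $F$ be uniform within each cell, with masses proportional to a nonnegative leading eigenvector. Let $\phi$ equal $1$ and $-1$ on the two halves of each cell, and put $f=\sqrt{a_{\lambda\mu}}\,\phi\otimes\phi$ on $I_\lambda\times I_\mu$. Then $\mathbb EU(f)^2=2n(n-1)v_D(F)|f|_D^2$.

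*Proof of Remark 3.* Let $J$ consist of $n$ cells of mass $n^{-3/2}/2$, and spread the remaining mass to obtain a $1$-model. Each cell of $J$ receives exactly one observation with probability $n!\,(n^{-3/2}/2)^n$. On this event $K=0$ and $U(f_J)=x\sim n^{3/2}$. Its probability is $\exp(-(\frac13+o(1))x^{2/3}\log x)$.

## 3. Proofs

Fix an $m$-model and a kernel with $|f|_D\le1$. Norms of sequences indexed by $D$ are written $\|\cdot\|_s$, so that $\|\eta\|_2\le m$. Inequalities between sequences are coordinatewise. Relative entropy is denoted by $H(\cdot|\cdot)$. An event is *symmetric* if it is invariant under permutations of the sample.

We bound $\mathbb E(U(f)\mid\mathcal E)$ for symmetric events $\mathcal E$ of probability at least $e^{-t}$. If this bound is smaller than $x$ for all such events inside a symmetric event $\Omega$, then
$$P(U(f)\ge x,\ \Omega)<e^{-t},\tag{5}$$
since otherwise we could take $\mathcal E=\{U(f)\ge x\}\cap\Omega$.

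### 1: Conditioning on a few observations

Given $\mathcal E$, the sample is exchangeable. Revealing a small part of it makes two further observations almost independent. This device is the pinning, or correlation rounding, argument of Montanari [11] and Raghavendra and Tan [12]; see also [5, 7]. We combine it with Csiszár's entropy bound for a conditioned sample [3].

**Lemma 1.** *Let $\mathcal E$ be symmetric with $P(\mathcal E)\ge e^{-t}$, let $Q=P(\cdot\mid\mathcal E)$, and let $0<\delta\le1/2$. Put*
$$c=1/(1-\delta),\qquad\zeta=\sqrt{3t/\delta},\qquad\bar K=\mathbb E_QK.$$
*There is $j\in\{0,\dots,n-2\}$ for which the following holds. Let $\mathcal A=\sigma(\xi_1,\dots,\xi_j)$, let $G$ be the conditional law of $\xi_{j+1}$ given $\mathcal A$ under $Q$, and put $T=nH(G|F)$ and $\nu_\lambda=nG(I_\lambda)$. Then*

*(a) $(\mathbb E_QT^2)^{1/2}\le c(t+2)$;*

*(b) $\nu\le c\,\mathbb E_Q(N\mid\mathcal A)$;*

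*(c) $\frac{n-1}n(\mathbb E_Q\|\nu\|_2^2)^{1/2}\le\sqrt{\bar K}+\zeta$;*

*(d) $\big|\mathbb E_QU(f)-n(n-1)\,\mathbb E_Q\iint f\,d(G-F)^{\otimes2}\big|\le\zeta\,(2\sqrt{\bar K}+3\zeta)$.*

The proof is in Appendix 1.

### 2: Bounds for the main term

With $g=dG/dF$, put $u_\lambda=n\int_{I_\lambda}|g-1|\,dF$.

**Lemma 2.** *We have*
$$n^2\Big|\iint f\,d(G-F)^{\otimes2}\Big|\le\|u\|_{4/3}^2\le\tfrac23T\,(2m+\|\nu\|_2).\tag{6}$$
*For every $\sigma>1$ there is a decomposition $u=u'+u''$ into nonnegative sequences such that*
$$\|u'\|_{4/3}^2\le\tfrac23T\big(2m+\|\min(\nu,e\sigma\eta)\|_2\big),\qquad u''\le\nu,\qquad\|u''\|_1\le T/\log\sigma.\tag{7}$$

*Proof.* By Cauchy–Schwarz and the definition of $|f|_D$, the left side of (6) is at most
$$\sum_{\lambda,\mu}\sqrt{a_{\lambda\mu}}\,u_\lambda u_\mu\le\Big(\sum_{\lambda,\mu}a_{\lambda\mu}u_\lambda^{2/3}u_\mu^{2/3}\Big)^{1/2}\sum_\lambda u_\lambda^{4/3}\le\Big(\sum_\lambda u_\lambda^{4/3}\Big)^{3/2}.$$

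Let $\varphi(y)=y\log y-y+1$ and $T_\lambda=n\int_{I_\lambda}\varphi(g)\,dF$, so that $\sum T_\lambda=T$. Let $u'$ and $u''$ be the contributions to $u$ of $\{g\le e\sigma\}$ and $\{g>e\sigma\}$. We use the pointwise inequality $(y-1)^2\le\frac23(y+2)\varphi(y)$, $y\ge0$, from the proof of Pinsker's inequality [13, §2.4]. With Cauchy–Schwarz it gives
$$(u'_\lambda)^2\le\tfrac23T_\lambda s_\lambda,\qquad s_\lambda=2\eta_\lambda+\min(\nu_\lambda,e\sigma\eta_\lambda).$$
By Hölder's inequality, $(\sum(T_\lambda s_\lambda)^{2/3})^{3/2}\le T\|s\|_2$. This proves the first bound in (7). The same argument without truncation completes (6). On $\{g>e\sigma\}$ we have $|g-1|\le g\le\varphi(g)/\log\sigma$, which gives the other two bounds. □

For nonnegative sequences put $\Psi(w)=\sum_\lambda w_\lambda(w_\lambda-1)_+$. This function is convex and nondecreasing, and $\Psi(N)=K$. By Hölder's inequality,
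$$\|w\|_{4/3}^2\le\|w\|_1\|w\|_2\le\|w\|_1\sqrt{\|w\|_1+\Psi(w)}.\tag{8}$$

### 3: The exceptional event

We shall use the elementary bound
$$\sqrt m\,z^{3/2}\le C\,(mz+r(z)^2).\tag{9}$$
With $s=z/m$, it reads $\sqrt s\le C(1+s/\log^2(e+s))$.

**Lemma 3.** *Let $z\ge1$ and $\Gamma=C(mz+r(z)^2)$, for a suitable universal $C$. With probability at least $1-2e^{-z}$, the count vector can be written as a sum $N=N^0+N^1$ of nonnegative integer sequences with*
$$\|N^0\|_{4/3}^2\le\Gamma,\qquad\Psi(N^1)\le em^2.$$

The proof is in Appendix 2. Denote this symmetric event by $\Omega^z$, and choose the decomposition as a function of $N$. For integers $i,j\ge0$ we have $(i+j)(i+j-1)\le3i^2+2j(j-1)$. Hence
$$K\le3\Gamma+2em^2\quad\text{on }\Omega^z.\tag{10}$$

### 4: Proof of the upper bound in (1)

Let $t=\Lambda+z$ and let $\mathcal E\subset\Omega^z$ be symmetric with probability at least $e^{-t}$. Apply Lemma 1 with $\delta=1/2$, and Lemma 2 with $\sigma=(e+t/m^2)^{1/3}$. By (10), the error in Lemma 1(d) is at most $C(mt+\Gamma)$.

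By (7) and Lemma 1(a),
$$\mathbb E_Q\|u'\|_{4/3}^2\le C\sigma mt\le C\big(mt+k(t)^{3/2}\big).$$
The last step uses $k(t)^{3/2}=mt\sqrt\rho/\log^{3/2}(e+\rho)$, where $\rho=t/m^2$.

Put $\bar N^i=\mathbb E_Q(N^i\mid\mathcal A)$. Jensen's inequality gives $\|\bar N^0\|_{4/3}^2\le\Gamma$ and $\Psi(\bar N^1)\le em^2$. By (7) and Lemma 1(b),
$$u''/2\le\bar N^0+w,\qquad w=\min(u''/2,\bar N^1).$$
Applying (8) to $w$, with $b=T/\log\sigma$, we get $\|u''\|_{4/3}^2\le C(\Gamma+b^{3/2}+mb)$. Moreover $\mathbb E_Qb^2\le Ck(t)^2$. Collecting these bounds,
$$|\mathbb E_QU(f)|\le C\big(mt+k(t)^{3/2}+\Gamma\big)\le C\,\Theta(z),$$
where we used $k(t)\le k(\Lambda)+z$ and (9).

Now apply (5) to $f$ and $-f$ for each $f\in\mathcal F$, and add the probability of the complement of $\Omega^z$:
$$P\Big(\max_{f\in\mathcal F}|U(f)|\ge C\,\Theta(z)\Big)\le2e^{\Lambda-t}+2e^{-z}=4e^{-z}.$$
Since $\Theta(yq)\le y^2\Theta(q)$ for $y\ge1$, integration gives $\mathcal M_q\le C\Theta(q)$. □

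### 5: The sharp constants

**Lemma 4.** *Fix $A$. In regime (G) or (P),*
$$|\mathbb E(U(f)\mid\mathcal E)|\le(1+o(1))\,\beta(t),$$
*uniformly over $m$-models, kernels with $|f|_D\le1$, and symmetric events $\mathcal E\subset\Omega_A$ with $P(\mathcal E)\ge e^{-t}$.*

*Proof.* Fix $\delta$. In both regimes the error in Lemma 1(d) is $O(m\sqrt t+t)=o(\beta(t))$.

In regime (G) we have $m\to\infty$, so $\sqrt{\bar K}\le(1+o(1))m$. Also $\zeta=o(m)$. By (6), Cauchy–Schwarz and Lemma 1(a), (c), the main term is at most
$$\tfrac23c(t+2)\big(2m+\sqrt{\bar K}+\zeta\big)\le(c+o(1))\,2mt.$$

In regime (P), put $\rho=t/m^2$ and $\sigma=\rho/\log^4\rho$. By Lemma 1(b) and the second condition in $\Omega_A$,
$$\|\min(\nu,e\sigma\eta)\|_2^2\le e\sigma\sum_\lambda\eta_\lambda\nu_\lambda\le ecA\sigma m^2.$$
Consequently
$$\mathbb E_Q\|u'\|_{4/3}^2=O(mt\sqrt\sigma)=O(t^{3/2}/\log^2\rho)=o(k(t)^{3/2}).$$
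By Lemma 1(b), Jensen's inequality and the first condition in $\Omega_A$, we have $\Psi(u''/c)\le(1+A)m^2=o(k(t))$. Further, $\|u''/c\|_1\le b:=T/(c\log\sigma)$, and $(\mathbb E_Qb^2)^{1/2}\le(1+o(1))k(t)$. Hence (8) gives
$$\mathbb E_Q\|u''\|_{4/3}^2\le(c^2+o(1))\,k(t)^{3/2}.$$
By Minkowski's inequality the same bound holds for $u$, and (6) applies.

In both regimes we finish by letting $\delta\to0$, so that $c\to1$. □

*Proof of Theorem 2.* It suffices to consider sequences $(m,x)$ with either $x/m\to\infty$ and $x/m^3\to0$, or $x/m^3\to\infty$. Fix $\theta>0$ and put $t=\theta\mathcal I(x)$. In the first case $t$ is in regime (G) and $\beta(t)=\theta x$. In the second case $t/m^2=\theta s\log s$ with $s=x^{2/3}/m^2\to\infty$. So $t$ is in regime (P) and $\beta(t)\sim\theta^{3/2}x$.

With $\theta=1-\varepsilon/2$, Lemma 4 and (5) eventually give $P(|U(f)|\ge x,\Omega_A)\le2e^{-t}$. With $\theta=1+\varepsilon/2$, the families in (L) eventually satisfy $P(\max_fU(f)\ge x)\ge3/4$. If $P(\Omega)\ge1/2$, one of their members then satisfies $P(U(f)\ge x,\Omega)\ge e^{-t}/4$. The factors $2$ and $4$ are absorbed because $\mathcal I(x)\to\infty$. □

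*Proof of (2).* The lower bound follows from (L). For the upper bound put $X=\max_f|U(f)|$ and $t=(1+\varepsilon)\Lambda$. By Lemma 4 and (5), eventually
$$P\big(X\ge(1+\varepsilon)\beta(t)\big)\le2/A+2e^{-\varepsilon\Lambda}.$$
In both regimes (1) gives $\|X\|_{L^2}\le C\beta(\Lambda)$. Therefore
$$\mathbb EX\le\Big((1+\varepsilon)^{5/2}+C\sqrt{2/A+o(1)}\Big)\beta(\Lambda).$$
Let $A\to\infty$ and $\varepsilon\to0$. □

### 6: Proof of Corollary 1

Let $\alpha\le2/3$. Approximate each $f$ by centres $f_j$ of coverings of radius $2^{-j}$, with $f_0=0$. Then $U(f_j)\to U(f)$, because $|\cdot|_D$ dominates the uniform norm. The differences $f_j-f_{j-1}$ have norm at most $3\cdot2^{-j}$, and there are at most $\exp(2\cdot2^{2j/3})$ of them. By (1),
$$\mathbb E\sup_f|U(f)|\le C\sum_{j\ge1}\Big(m2^{-j/3}+\log^{-3/2}\big(e+2^{2j/3}/m^2\big)\Big)\le C(m+1+\log m)\le Cm.$$
The power $3/2$ of the logarithm is what makes the series converge at the critical exponent.

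Let $\alpha>2/3$. Multiply the family b3), with $m=1$, by $t^{-1/\alpha}$. One ball covers it when $\varepsilon\ge t^{-1/\alpha}$. For smaller $\varepsilon$, its cardinality is at most $e^t\le\exp(\varepsilon^{-\alpha})$. It is therefore $\alpha$-regular, and by (4) its maximum is at least $(1-o(1))\,t^{3/2-1/\alpha}/\log^{3/2}t\to\infty$. □

### 7: Proof of Theorem 3

Take $I_\lambda=[\lambda2^{-\ell},(\lambda+1)2^{-\ell})$. By Cauchy–Schwarz, $v_D(F)\le2^{-\ell}\|p\|_2^2$, so we have an $m$-model. For the kernel $h_V$, hypothesis (H) gives
$$\sqrt{a_{\lambda\mu}}\le2^\ell\sum_{s,s'}\omega_s\omega_{s'}|\Pi_{s-\lambda,\,s'-\mu}|.$$
Since $\sum_{s'}\Pi_{ss'}^2=\Pi_{ss}\le\gamma_V$, Minkowski's inequality gives
$$|h_V|_D\le\sup_\lambda\Big(\sum_\mu a_{\lambda\mu}\Big)^{1/2}\le2^\ell\omega^2\sqrt{\gamma_V}.$$
The moment bound now follows from (1). If $\Lambda\le m^2$, then $\Theta(1)\le2m(1+\Lambda)$, which gives the bound for the mean.

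For sharpness take $\Phi=p=\mathbf 1_{[0,1)}$ and $d=2^\ell$, with $n\le d\le n^2$. Let $V$ range over the lines spanned by $\mathbf 1_J$, where $J\subset[0,1)$ is a union of $n$ cells. We may take $\Lambda=n\log(ed/n)$. Here $\gamma_V=1/n$ and $h_V=(d/n)\mathbf 1_{J\times J}$. As in (4),
$$\max_VZ_V\ge\sqrt{d(n-1)}\,(1-n/d)^2\quad\text{almost surely}.$$
When $d/n\to\infty$, the ratio of this bound to $1+\Lambda$ tends to infinity. Meanwhile $2^\ell\Lambda/n^2=(d/n)\log(ed/n)$ can be made to tend to infinity arbitrarily slowly. □

## Appendix 1: Proof of Lemma 1

**1: Choice of $j$.** Let $G_i$ and $G_i^{(2)}$ be the conditional laws under $Q$ of $\xi_{i+1}$ and of $(\xi_{i+1},\xi_{i+2})$, given the first $i$ observations. Put $d_i=\mathbb E_QH(G_i|F)$. The chain rule gives
$$\sum_{i=0}^{n-1}d_i=H(Q|P)\le t.$$
By exchangeability, both marginals of $G_i^{(2)}$ equal $G_i$. Computing $\mathbb E_QH(G_i^{(2)}|F^{\otimes2})$ in two ways, we obtain
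$$d_{i+1}-d_i=\mathbb E_QH\big(G_i^{(2)}\,\big|\,G_i^{\otimes2}\big)\ge0.$$
Let $J=\lceil\delta n\rceil$, so that $n-J\ge n/3$. Since $(d_i)$ is nonnegative and nondecreasing, $d_J\le3t/n$. Some $j<J$ therefore satisfies
$$\mathbb E_QH\big(G_j^{(2)}\,\big|\,G_j^{\otimes2}\big)\le\frac{3t}{nJ}\le\frac{\zeta^2}{n^2}.\tag{11}$$
Fix this $j$ and put $G=G_j$. As $j<\delta n$, we have $n/(n-j)\le c$.

**2: Proof of (a) and (b).** Put $\kappa=P(\mathcal E\mid\mathcal A)$. Under $Q$ and given $\mathcal A$, the last $n-j$ observations have law $F^{\otimes(n-j)}$ conditioned on an event of probability $\kappa$, and each has marginal $G$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. So $T\le c\log(1/\kappa)$.

Now $\mathbb E_Q(1/\kappa)\le1/P(\mathcal E)\le e^t$. Hence $Q(\log(1/\kappa)>t+y)\le e^{-y}$ for $y\ge0$, and (a) follows. Assertion (b) follows from $(n-j)G(I_\lambda)\le\mathbb E_Q(N_\lambda\mid\mathcal A)$.

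**3: Proof of (c) and (d).** Let $P_1=\mathbb E_QG_j^{(2)}$, which is the law of $(\xi_1,\xi_2)$ under $Q$, and let $P_2=\mathbb E_QG^{\otimes2}$. Put $h^2=\int(\sqrt{dP_1}-\sqrt{dP_2})^2$. We have $h^2\le H(P_1|P_2)$ [13, §2.4]. Convexity of relative entropy and (11) then give $h\le\zeta/n$. For $|\phi|\le1$, the triangle inequality and Cauchy–Schwarz give
$$\big|\sqrt{P_1\phi^2}-\sqrt{P_2\phi^2}\big|\le h,\qquad|P_1\phi-P_2\phi|\le h\big(\sqrt{P_1\phi^2}+\sqrt{P_2\phi^2}\big).\tag{12}$$

Write $n_2=n(n-1)$, and let $\chi$ be the indicator that two points lie in the same cell. Then $n_2P_1\chi=\bar K$ and $n^2P_2\chi=\mathbb E_Q\|\nu\|_2^2$. By (12),
$$\sqrt{n_2P_2\chi}\le\sqrt{\bar K}+\zeta,$$
which implies (c).

Since $|f|_D\le1$, we have $|f|\le1$ and $P_2f^2\le P_2\chi$. Both parts of (12) now yield
$$n_2|P_1f-P_2f|\le\zeta\,(2\sqrt{\bar K}+3\zeta).$$
The measures $P_1$ and $P_2$ have the same marginals, so $f$ may be replaced by $\pi_2f$ on the left. Finally,
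$$n_2P_1(\pi_2f)=\mathbb E_QU(f),\qquad P_2(\pi_2f)=\mathbb E_Q\iint f\,d(G-F)^{\otimes2}.$$
This proves (d). □

## Appendix 2: Proof of Lemma 3

We use the deletion method of Janson and Ruciński [8]. Let $\sigma>1$. We claim that, with probability at least $1-e^{-z}$, one can delete at most $2z/\log\sigma$ observations and leave at most $\sigma m^2$ collisions.

Put $l=\lceil z/\log\sigma\rceil$. If no such deletion exists, one can choose $l$ disjoint colliding ordered pairs, one after another, in at least $(\sigma m^2)^l$ ways. Indeed, at most $2(l-1)\le2z/\log\sigma$ observations have been used before each choice. By independence, the expected number of such sequences is at most $(n^2v_D(F))^l\le m^{2l}$. Markov's inequality bounds the probability of failure by $\sigma^{-l}\le e^{-z}$.

Apply the claim with $\sigma=e$ and with $\sigma=e+z/m$, obtaining deleted sets $S'$ and $S''$. Then $|S'|\le2z$ and $|S''|\le2r(z)$. Let $N^0$ be the count vector of $S'$, and $N^1=N-N^0$. Then $\Psi(N^1)\le em^2$.

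The set $S'\setminus S''$ contains at most $em^2+mz$ collisions. By (8) and the triangle inequality,
$$\|N^0\|_{4/3}\le2r(z)+\Big(2z\sqrt{2z+em^2+mz}\Big)^{1/2}.$$
Squaring and using (9) completes the proof. □
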